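\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of the large and moderate deviation principles\\ for recursive kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the pointwise and uniform large and moderate deviation principles of Slaoui (2013) for kernel density estimators defined by stochastic approximation. A single estimate of the cumulant generating function yields all the pointwise principles. The uniform ones follow by integrating, in the space variable, Markov's inequality for the function $e^s-1-s$. No covering and no truncation of the space are needed. The argument gives the exact rate on every subset of $\R^d$ with no tail condition on the density, where the original proof gave two different bounds. Some of the original statements need corrections, which we make and justify.
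\end{abstract}

\noindent\textit{Mathematics Subject Classification}: 62G07, 62L20, 60F10.\\
\textbf{Key Words:} Recursive density estimation; Stochastic approximation; Large deviations; Moderate deviations.

\section{Introduction}

Consider independent random vectors $X_1,X_2,\ldots$ in $\R^d$ with a common bounded density $f$. Given a kernel $K$, positive stepsizes $\gamma_n\to0$, positive bandwidths $h_n\to0$ and a bounded nonrandom function $f_0$, Mokkadem et al. (2009) estimate $f$ by
\begin{equation}\label{algo}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}K\left(\frac{x-X_n}{h_n}\right).
\end{equation}

Deviation principles for the nonrecursive kernel estimator are due to Louani (1998), Gao (2003) and Mokkadem et al. (2005); Gao treats the supremum over $\R^d$ for kernels of bounded variation. Mokkadem et al. (2006) studied (\ref{algo}) with $\gamma_n=1/n$, and Slaoui (2013) carried their method over to other stepsizes. The present paper gives a simpler proof of the five theorems of Slaoui (2013).

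Let $\nu_n\to\infty$, and let $R:\R\to[0,\infty]$ have compact level sets. Real random variables $Z_n$ obey the large deviation principle (LDP) with speed $(\nu_n)$ and rate function $R$ when
\[
\liminf_{n\to\infty}\nu_n^{-1}\log\PP[Z_n\in O]\geq-\inf_OR,\qquad
\limsup_{n\to\infty}\nu_n^{-1}\log\PP[Z_n\in F]\leq-\inf_FR
\]
for all open $O$ and closed $F$. An LDP for $(v_nZ_n)$, with $v_n\to\infty$, is called a moderate deviation principle (MDP) for $(Z_n)$.

We first treat deviations at a point $x$. Let $I_a$ and $I$ be the Legendre transforms of
\[
\psi_a(u)=\int_0^1\!\!\int_{\R^d}s^{-ad}\big(e^{us^{ad}K(z)}-1\big)\,dz\,ds
\quad\text{and}\quad
\psi(u)=\int_{\R^d}\big(e^{uK(z)}-1\big)\,dz .
\]
With the parameters $a,\alpha,\xi$ of Section~2, the three rate functions are
\begin{equation}\label{rates}
\begin{gathered}
I_{a,x}(t)=f(x)I_a\Big(1+\frac t{f(x)}\Big),\qquad
I_x(t)=f(x)I\Big(1+\frac t{f(x)}\Big),\\
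J_{a,\alpha,x}(t)=\frac{t^2\,(2-(\alpha-ad)\xi)}{2f(x)\int K^2}.
\end{gathered}
\end{equation}
If $f(x)=0$, each is understood to be $0$ at $t=0$ and $+\infty$ elsewhere. As in the earlier papers, we obtain them from the limit of a cumulant generating function. Writing this function in terms of
\[
\varphi(s)=e^s-1-s,
\]
as in the inequality of Bennett (1962), lets one remainder estimate serve for all three.

The main simplification concerns the supremum over a set $U$. Mokkadem et al. (2006) and Slaoui (2013) cover an exponentially large ball by small ones. They then bound the mean of $f_n$ outside the large ball, and use a moment of order $\beta$ of $f$ to locate a random maximizer. Balancing these estimates loses a factor $\beta/(\beta+d)$ in the rate.

We replace all these steps by the single inequality (\ref{key}). Its starting point is the device of Salem and Zygmund (1954) for random trigonometric polynomials: a regular random function $S$ that is large at one point is large on a small ball, so that $\int e^{S}$ is large. On a set of infinite volume this integral diverges, and we use $\int\varphi(S)$ instead. If $S(x)$ is centered and $L(x)=\log\E e^{S(x)}$, then
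\[
\E\,\varphi(S(x))=e^{L(x)}-1\leq L(x)\,e^{L(x)} .
\]
For kernel estimators the factor $L(x)$ is integrable simply because $f$ is a probability density. Bounded and unbounded sets are thus handled together, and nothing is lost in the rate.

\section{Assumptions and main results}

\begin{defi}[Galambos and Seneta, 1973]
For $\theta\in\R$, the class $\mathcal{GS}(\theta)$ consists of the positive sequences $(c_n)$ such that $n(1-c_{n-1}/c_n)\to\theta$.
\end{defi}
An equivalent condition is $c_n/c_{n-1}=1+\theta/n+o(1/n)$. Hence $c_n=n^{\theta+o(1)}$, and products and powers of such sequences have the expected indices. We set
\[
a_n=\frac{h_n^d}{\gamma_n},\qquad \nu_n=\frac{a_n}{v_n^2},\qquad
V_{n,k}=\frac{a_n}{a_k}\prod_{j=k+1}^n(1-\gamma_j)\quad(1\leq k\leq n),
\]
where $(v_n)$ is a positive sequence, equal to $1$ in the case of large deviations.

\subsection{Pointwise LDP for the estimator (\ref{algo})}

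\subsubsection{A stepsize minimizing the MISE}
The choice $\gamma_n=1/n$ gives the Wolverton--Wagner estimator, whose mean integrated squared error is asymptotically minimal in the class (\ref{algo}) (Mokkadem et al., 2009).
\begin{description}
\item[(L1)] $K$ is bounded and integrable, and $\int K=1$.
\item[(L2)] $\gamma_n=1/n$ and $h_n=cn^{-a}$, where $c>0$ and $0<a<1/d$.
\end{description}

\begin{theor}[Pointwise LDP, Wolverton--Wagner estimator]\label{th1}
Under (L1) and (L2), at each continuity point $x$ of $f$, $(f_n(x)-f(x))$ obeys the LDP with speed $(nh_n^d)$ and rate function $I_{a,x}$.
\end{theor}

\subsubsection{A stepsize minimizing the variance}
The next choice gives the Deheuvels estimator, whose asymptotic variance is minimal in the same class.
\begin{description}
\item[(L3)] $\gamma_n=h_n^d/\sum_{k=1}^nh_k^d$ and $(h_n)\in\mathcal{GS}(-a)$, where $0<a<1/d$.
\end{description}

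\begin{theor}[Pointwise LDP, Deheuvels estimator]\label{th2}
Under (L1) and (L3), at each continuity point $x$ of $f$, $(f_n(x)-f(x))$ obeys the LDP with speed $a_n=\sum_{k=1}^nh_k^d\sim nh_n^d/(1-ad)$ and rate function $I_x$.
\end{theor}

\subsection{Pointwise MDP for the estimator (\ref{algo})}
\begin{description}
\item[(M1)] (L1) holds, $\int\|z\|^2|K(z)|\,dz<\infty$ and $\int zK(z)\,dz=0$.
\item[(M2)] i) $(\gamma_n)\in\mathcal{GS}(-\alpha)$, where $1/2<\alpha\leq1$.\\
ii) $(h_n)\in\mathcal{GS}(-a)$, where $0<a<\alpha/d$.\\
iii) The limit $\xi=\lim(n\gamma_n)^{-1}$ exists, and $(\alpha-ad)\xi<2$.
\item[(M3)] $f$ is twice differentiable, with bounded second derivatives.
\item[(M4)] $v_n\to\infty$ and $\nu_n\to\infty$.
\item[(M5)] i) $v_nh_n^2\to0$.\quad ii) $\max_{k\leq n}|V_{n,k}|=o(v_n)$.
\end{description}

\begin{theor}[Pointwise MDP]\label{th3}
Under (M1)--(M5), for each $x$, $(v_n(f_n(x)-f(x)))$ obeys the LDP with speed $\nu_n=h_n^d/(\gamma_nv_n^2)$ and rate function $J_{a,\alpha,x}$.
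\end{theor}

\begin{rem}
Assumption (M5) is often automatic. Part i) follows from (M4) when $a>\alpha/(d+4)$. For part ii), note that $V_{n,k}$ is the product over $k<j\leq n$ of the factors
\[
(1-\gamma_j)a_j/a_{j-1}=1-\big(1-(\alpha-ad)\xi+o(1)\big)\gamma_j .
\]
It is therefore bounded when $(\alpha-ad)\xi<1$, in particular when $\alpha<1$ or $n\gamma_n\to1$. It is also bounded under (L3), where the factors equal $1$, and for $\gamma_n=(1-ad)/n$, $h_n=cn^{-a}$, where they are $1+O(j^{-2})$.
\end{rem}

\subsection{Uniform LDP and MDP for the estimator (\ref{algo})}

We call cases A, B and C the settings of Theorems \ref{th1}, \ref{th2} and \ref{th3}; thus $v_n\equiv1$ in cases A and B. For a nonempty set $U\subseteq\R^d$, let $g_U$ be the corresponding rate function in (\ref{rates}), with $f(x)$ replaced by $\|f\|_{U,\infty}=\sup_Uf$. Put $\tilde g_U(\delta)=\min\{g_U(\delta),g_U(-\delta)\}$.
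\begin{description}
\item[(U1)] $K$ is H\"older continuous, of some order $\rho\in\,]0,1]$.
\item[(U2)] $f$ is uniformly continuous.
\item[(U3)] $\log(1/h_n)=o(\nu_n)$; equivalently, $\log n=o(\nu_n)$.
\end{description}

\begin{theor}[Uniform deviations on an arbitrary set]\label{th4}
In each of the cases A, B and C, if (U1)--(U3) hold, then for every nonempty $U\subseteq\R^d$ and every $\delta>0$,
\[
\lim_{n\to\infty}\frac{\gamma_nv_n^2}{h_n^d}\log\PP\Big[\sup_{x\in U}v_n|f_n(x)-f(x)|\geq\delta\Big]=-\tilde g_U(\delta).
\]
\end{theor}

A bounded function with bounded second derivatives is Lipschitz, so (U1)--(U3) follow from the assumptions with the same names in Slaoui (2013). Theorem~\ref{th4} thus gives Theorems 4 and 5 and Corollary 1 of that paper. It removes the assumptions (U4)--(U6) made there, as well as the factor $\beta/(\beta+d)$.

\paragraph{Comment.} Apart from weakened hypotheses, our statements differ from those printed in Slaoui (2013) in four places. Each change records what the proofs there use or compute.
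\begin{enumerate}
\item Theorem 2 is printed with speed $(nh_n^d)$, but is proved with the normalization $(a_n)$. At speed $(nh_n^d)$ the rate function is $I_x/(1-ad)$.
\item Assumption (M2) iii) is printed as $\lim n\gamma_n>\min\{2a,(\alpha-ad)/2\}$. Equation (14) there uses our form, without which $J_{a,\alpha,x}\leq0$ whenever $f(x)>0$.
\item The boundedness of $f$ is used but not stated in Theorems 1 and 2. The same holds for the boundedness of $f_0$, which matters only for the uniform MDP.
\item Assumption (M5) is not stated. The original proof uses part i) to discard a bias of order $h_n^2$, and its inequality (15) uses $|V_{n,k}|\leq1$, which is stronger than part ii).
\end{enumerate}
Section~\ref{examples} shows that the results are false if the boundedness of $f$, or either part of (M5), is left out.

\section{Proofs}

The letter $C$ denotes constants that do not depend on $n$, $k$ or the space variable. We write
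\begin{gather*}
Y_k(x)=K\Big(\frac{x-X_k}{h_k}\Big),\qquad
w_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j),\qquad
t_{n,k}=\frac{V_{n,k}}{v_n}=\frac{a_nw_{n,k}}{v_nh_k^d},\\
S_n(x)=\sum_{k=1}^nt_{n,k}\big(Y_k(x)-\E Y_k(x)\big),\qquad B_n(x)=\E f_n(x)-f(x).
\end{gather*}
Iterating (\ref{algo}) gives
\begin{equation}\label{decomp}
v_n\big(f_n(x)-f(x)\big)=\nu_n^{-1}S_n(x)+v_nB_n(x).
\end{equation}
By dominated convergence,
\[
\omega_k(x)=\int|K(z)|\,|f(x-h_kz)-f(x)|\,dz
\]
tends to $0$ at continuity points of $f$, and uniformly on $\R^d$ under (U2).

The only result we quote is the G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), in the following form. \emph{Suppose that $\nu_n\to\infty$ and that $\nu_n^{-1}\log\E e^{u\nu_nZ_n}\to\Gamma(u)$ for all $u\in\R$, where $\Gamma$ is finite and differentiable on $\R$. Then $(Z_n)$ obeys the LDP with speed $(\nu_n)$ and rate function $\Gamma^*(t)=\sup_u\{ut-\Gamma(u)\}$.}

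\subsection{The weights and the bias}

The following lemma, of a type going back to Chung (1954), is Lemma 2 of Mokkadem et al. (2009) in recursive form. We include its proof.

\begin{lemma}\label{chung}
Assume (M2). Let $(c_n)\in\mathcal{GS}(\theta)$ and $q>0$ satisfy $\kappa=q-\theta\xi>0$, and let $\varepsilon_n\to\ell\in\R$. If $s_n=|1-\gamma_n|^qs_{n-1}+\gamma_n\varepsilon_n/c_n$ for all $n\geq1$, then $c_ns_n\to\ell/\kappa$.
\end{lemma}
\begin{proof}
Since $1/n=(\xi+o(1))\gamma_n$, we have $\sum\gamma_n=\infty$, and $y_n=c_ns_n-\ell/\kappa$ satisfies $y_n=(1-(\kappa+o(1))\gamma_n)y_{n-1}+o(\gamma_n)$. For each $\eta>0$ and all large $n$, this gives $|y_n|-\eta\leq(1-\kappa\gamma_n/2)(|y_{n-1}|-\eta)$. Hence $\limsup|y_n|\leq\eta$.
\end{proof}

\begin{lemma}\label{weights}
Put $p_{n,k}=t_{n,k}^2h_k^d/\nu_n$. The following hold in all three cases.
\begin{enumerate}
\item The $t_{n,k}$ are uniformly bounded, and $\sum_kp_{n,k}\varepsilon_k\to0$ whenever $\varepsilon_k\to0$. In case C, moreover, $\sum_kp_{n,k}\to(2-(\alpha-ad)\xi)^{-1}$.
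\item $v_nB_n\to0$ at continuity points of $f$, and uniformly on $\R^d$ under (U2).
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Cases A and B.} In case A, $w_{n,k}=1/n$ and $t_{n,k}=(k/n)^{ad}$. In case B, $1-\gamma_j=a_{j-1}/a_j$ for $j\geq2$, so $w_{n,k}=h_k^d/a_n$ and $t_{n,k}=1$. Here $a_n\to\infty$ because $ad<1$, and summing $nh_n^d-(n-1)h_{n-1}^d\sim(1-ad)h_n^d$ gives $a_n\sim nh_n^d/(1-ad)$.

In both cases $\sum_kw_{n,k}=1$ and $w_{n,k}\to0$ for fixed $k$, so $\sum_kw_{n,k}|\varepsilon_k|\to0$ whenever $\varepsilon_k\to0$. The claims follow because $p_{n,k}=t_{n,k}w_{n,k}\leq w_{n,k}$ and, as $\gamma_1=1$, $|B_n(x)|\leq\sum_kw_{n,k}\omega_k(x)$.

\emph{Case C.} Assumption (M5) ii) says that $\max_k|t_{n,k}|\to0$. The sums
\[
s_n=a_n^{-1}\sum_kp_{n,k}\varepsilon_k=\sum_kw_{n,k}^2h_k^{-d}\varepsilon_k
\]
satisfy the recursion of Lemma~\ref{chung} with $q=2$ and $(c_n)=(a_n)\in\mathcal{GS}(\alpha-ad)$. This proves part 1.

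By Taylor's formula, (M1) and (M3), $|h_n^{-d}\E Y_n(x)-f(x)|\leq Ch_n^2$. Thus $\|B_n\|_\infty\leq b_n$, where $b_0=\|f_0-f\|_\infty$ and $b_n=|1-\gamma_n|b_{n-1}+C\gamma_nh_n^2$. We apply Lemma~\ref{chung} with $q=1$. If $2a\xi<1$, the choice $c_n=h_n^{-2}$ gives $b_n=O(h_n^2)=o(1/v_n)$. Otherwise $2a>(\alpha-ad)/2$ by (M2) iii), so $a_n^{1/2}h_n^2\to0$, and the choice $c_n=a_n^{1/2}$ gives $b_n=o(a_n^{-1/2})=o(1/v_n)$.
\end{proof}

\subsection{Proof of Theorems \ref{th1}, \ref{th2} and \ref{th3}}

Let $\Phi(u)=\int\varphi(uK(z))\,dz=\psi(u)-u$. By (L1) and dominated convergence, $\Phi$ is of class $C^2$, and $\Phi(u)\sim\frac12u^2\int K^2$ as $u\to0$. Define
\[
\Lambda(u)=\begin{cases}
\int_0^1s^{-ad}\Phi(us^{ad})\,ds=\psi_a(u)-u&\text{in case A},\\[3pt]
\Phi(u)&\text{in case B},\\[3pt]
\frac12u^2\,(2-(\alpha-ad)\xi)^{-1}\int K^2&\text{in case C}.
\end{cases}
\]
This function is nonnegative and differentiable, with $\Lambda(0)=0$. The Legendre transform of $f(x)\Lambda$ is the corresponding rate function in (\ref{rates}), also when $f(x)=0$.

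\begin{lemma}\label{cgf}
Fix $u\in\R$ and set $\Lambda_{n,x}(u)=\nu_n^{-1}\log\E e^{uS_n(x)}$.
\begin{enumerate}
\item $\Lambda_{n,x}(u)\to f(x)\Lambda(u)$ at continuity points of $f$, and uniformly on $\R^d$ under (U2).
\item $\Lambda_{n,x}(u)\geq0$ and $\sup_n\int_{\R^d}\Lambda_{n,x}(u)\,dx<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
First,
\[
\lambda_n:=\nu_n^{-1}\sum_{k=1}^nh_k^d\,\Phi(ut_{n,k})\longrightarrow\Lambda(u).
\]
Indeed, in case A, $\lambda_n$ is a Riemann sum of $s^{-ad}\Phi(us^{ad})$, which extends continuously to $[0,1]$. In case B, $\lambda_n=\Phi(u)$. In case C, $\lambda_n=(\frac12u^2\int K^2+o(1))\sum_kp_{n,k}$, since $\max_k|t_{n,k}|\to0$.

Now let $Z=ut_{n,k}Y_k(x)$ and $y=\E e^Z-1$. Since $|Z|\leq C$, the number $y$ stays in a compact subset of $]-1,\infty[$, and $|y|\leq C\,\E|Z|\leq C|t_{n,k}|h_k^d$. Therefore
\begin{equation}\label{one}
0\leq\E\varphi(Z)-\log\E e^{Z-\E Z}=y-\log(1+y)\leq Ct_{n,k}^2h_k^{2d}.
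\end{equation}
Furthermore,
\begin{equation}\label{two}
\E\varphi(Z)=h_k^d\int\varphi\big(ut_{n,k}K(z)\big)f(x-h_kz)\,dz ,
\end{equation}
where $0\leq\varphi(ut_{n,k}K(z))\leq Ct_{n,k}^2|K(z)|$. Summing over $k$ and using independence, we obtain
\[
|\Lambda_{n,x}(u)-f(x)\lambda_n|\leq C\sum_{k=1}^np_{n,k}\big(h_k^d+\omega_k(x)\big),
\]
and part 1 follows from Lemma~\ref{weights}. Nonnegativity is Jensen's inequality. Finally, as $\int f=1$, the integral of (\ref{two}) in $x$ is $h_k^d\Phi(ut_{n,k})$. The left inequality in (\ref{one}) then gives $\int\Lambda_{n,x}(u)\,dx\leq\lambda_n$.
\end{proof}

Let $Z_n=v_n(f_n(x)-f(x))$. By (\ref{decomp}) and Lemmas \ref{weights} and \ref{cgf},
\[
\nu_n^{-1}\log\E e^{u\nu_nZ_n}=\Lambda_{n,x}(u)+uv_nB_n(x)\longrightarrow f(x)\Lambda(u).
\]
The G\"artner--Ellis theorem gives Theorems \ref{th1}, \ref{th2} and \ref{th3}.\qed

\subsection{Proof of Theorem \ref{th4}}

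Write $M=\|f\|_{U,\infty}$, so that $g_U=(M\Lambda)^*$. The suprema over $U$ below are lower semicontinuous functions of the sample, hence measurable.

\paragraph{Upper bound.} Fix a sign $\sigma\in\{-1,1\}$ and $u>0$, and let
\[
A_n=\Big\{\sup_{x\in U}\sigma v_n\big(f_n(x)-f(x)\big)\geq\delta\Big\}.
\]
Since $|t_{n,k}|\leq C$ and $h_k^{-\rho}\leq Ck$, (U1) gives $|S_n(x)-S_n(y)|\leq Cn^2\|x-y\|^\rho$. For large $n$, this is at most $1$ when $\|x-y\|<r_n:=n^{-3/\rho}$. Let $U_n$ be the open $r_n$-neighbourhood of $U$, and put
\[
T_n=\nu_n\big(\delta-v_n\|B_n\|_\infty\big)-2\sim\delta\nu_n .
\]
On $A_n$, by (\ref{decomp}), some $x\in U$ satisfies $\sigma S_n(x)\geq T_n+1$. Thus $\sigma S_n\geq T_n>0$ on a ball of radius $r_n$ contained in $U_n$. The function $\varphi$ is nonnegative on $\R$ and increasing on $[0,\infty[$, and $\E S_n(y)=0$. With $\tau_d$ the volume of the unit ball, it follows that
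\begin{equation}\label{key}
\begin{split}
\tau_dr_n^d\,\varphi(uT_n)\,\PP[A_n]
&\leq\E\int_{U_n}\varphi\big(\sigma uS_n(y)\big)\,dy
=\int_{U_n}\big(e^{\nu_n\Lambda_{n,y}(\sigma u)}-1\big)\,dy\\
&\leq\nu_n\exp\Big(\nu_n\sup_{y\in U_n}\Lambda_{n,y}(\sigma u)\Big)\int_{\R^d}\Lambda_{n,y}(\sigma u)\,dy ,
\end{split}
\end{equation}
where the last step uses $e^s-1\leq se^s$.

By Lemma~\ref{cgf} and (U2), the last integral is bounded and the supremum tends to $M\Lambda(\sigma u)$. Also $\log\varphi(uT_n)\sim u\delta\nu_n$, and $\log r_n=o(\nu_n)$ by (U3). Hence
\[
\limsup_{n\to\infty}\nu_n^{-1}\log\PP[A_n]\leq-\big(u\delta-M\Lambda(\sigma u)\big).
\]
As $\Lambda\geq0=\Lambda(0)$, the supremum of $u\delta-M\Lambda(\sigma u)$ over $u>0$ equals its supremum over $\R$, which is $g_U(\sigma\delta)$. Adding the probabilities for the two signs gives the upper bound $-\tilde g_U(\delta)$.

\paragraph{Lower bound.} We may assume $M>0$, since otherwise $\tilde g_U(\delta)=\infty$. Put $G(s)=\min\{\Lambda^*(s),\Lambda^*(-s)\}$, so that $\tilde g_U(\delta)=MG(\delta/M)$. Take $\delta'>\delta$ and $x\in U$ with $f(x)>0$. The pointwise principle, applied to the open set $\{t:|t|>\delta\}$, gives
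\[
\liminf_{n\to\infty}\nu_n^{-1}\log\PP\Big[\sup_Uv_n|f_n-f|\geq\delta\Big]\geq-f(x)\,G\big(\delta'/f(x)\big).
\]
We conclude by letting $\delta'\to\delta$ and $f(x)\to M$, provided that $G$ is continuous on $]0,\infty[$.

This is clear in case C. In cases A and B, $K>0$ on a set of positive measure, so $\Lambda(u)/u\to\infty$ as $u\to+\infty$. The convex function $\Lambda^*$ is then finite, hence continuous, on $]0,\infty[$. If $K<0$ on a set of positive measure, the same holds on $]-\infty,0[$. If not, the inequality $\varphi(-s)\leq\varphi(s)$ for $s\geq0$ gives $\Lambda(-u)\leq\Lambda(u)$ for $u\geq0$, so that $G=\Lambda^*$ on $]0,\infty[$.\qed

\subsection{Counterexamples to the uncorrected statements}\label{examples}

This section is not used in the proofs above. Each example satisfies the hypotheses printed in Slaoui (2013). Note that each of the pointwise principles forces $v_n(f_n(x)-f(x))\to0$ in probability.

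\paragraph{An unbounded density.} Let $d=2$ and assume (L2) or (L3). Take $K(z)$ proportional to $z_1^{-1/2}$ on $\{z_1\geq1,\ |z_2|\leq1/z_1\}$, and $f(y)$ proportional to $|y_2|^{-1/2}$ on $[-2,-1]\times[-1,1]$, both being zero elsewhere. Then $K$ satisfies (L1) and vanishes at infinity, and $f=0$ near $0$. For $h\leq1$, integrating over $|y_2|\leq h^2/2$ gives $h^{-2}\E K(-X_1/h)\geq C^{-1}h^{-1/2}$. Hence $\E f_n(0)\to\infty$. Since $\operatorname{Var}f_n(0)\leq\|K\|_\infty a_n^{-1}\E f_n(0)$, we get $f_n(0)\to\infty$ in probability.

\medskip
In the next two examples $d=1$, $f_0=0$, and both $f$ and $K$ are the standard normal density. Assumptions (M1)--(M4) hold, and they suffice for
\begin{equation}\label{var}
\operatorname{Var}\big(\nu_n^{-1}S_n(0)\big)\leq C\nu_n^{-1}\sum_kp_{n,k}\longrightarrow0 .
\end{equation}

\paragraph{Without (M5) i).} Take $\gamma_n=1/n$, $h_n=n^{-1/10}$ and $v_n=n^{1/4}$. Then
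\[
B_n(0)=\frac{f(0)}n\sum_{k=1}^n\big((1+h_k^2)^{-1/2}-1\big)\leq-C^{-1}n^{-1/5}.
\]
By (\ref{decomp}) and (\ref{var}), $v_n(f_n(0)-f(0))\to-\infty$ in probability.

\paragraph{Without (M5) ii).} Take $\gamma_n=1/(2n)$, $h_n=n^{-1/5}$ and $v_n=n^b$, with $0<b<3/20$. Then $\nu_n=2n^{4/5-2b}$ and $V_{n,k}\asymp(n/k)^{3/10}$. Assumption (M5) i) holds, so the proof of Lemma~\ref{weights} still gives $v_nB_n(0)\to0$. Let $m=\lfloor\nu_n/\log^2n\rfloor$, and let $D_n$ be the event that $|X_k|\leq h_k$ for all $m<k\leq2m$. We have $\PP[D_n]\geq e^{-Cm\log n}=e^{-o(\nu_n)}$.

On $D_n$, for large $n$, each of these indices satisfies $Y_k(0)-\E Y_k(0)\geq K(1)/2$. Their contribution to $\nu_n^{-1}S_n(0)$ is thus at least
\[
\frac{m}{C\nu_nv_n}\Big(\frac n{\nu_n}\Big)^{3/10}\asymp\frac{n^{3/50-2b/5}}{\log^2n}\longrightarrow\infty .
\]
The contribution of the other indices is independent of $D_n$, and tends to $0$ in probability by (\ref{var}). Hence $\PP[v_n(f_n(0)-f(0))\geq1]\geq e^{-o(\nu_n)}$, which contradicts the MDP because $J_{a,\alpha,0}(1)>0$.

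\begin{rem}
Theorems \ref{th3} and \ref{th4} remain true if the maximum in (M5) ii) is taken only over $\nu_n\leq k\leq n$. To see this, let $m=\lceil\nu_n\rceil$, so that $t_{n,m}\to0$ and $t_{n,k}=t_{n,m}V_{m,k}$ for $k\leq m$. Lemma~\ref{chung} with $q=1$ and $c_n=h_n^d$ gives $\sum_k|V_{m,k}|=O(1/\gamma_m)=O(m)$. Since also $a_m=O(m)$, we get
\[
\sum_{k\leq m}|t_{n,k}|=o(\nu_n),\qquad
\sum_{k\leq m}p_{n,k}=t_{n,m}^2\,\frac{a_m}{\nu_n}\sum_{k\leq m}p_{m,k}\longrightarrow0 .
\]
The first $m$ terms of $\nu_n^{-1}S_n$ therefore have a sum bounded by a nonrandom $o(1)$, uniformly in $x$, and can be moved into the bias term of (\ref{decomp}). The proofs then apply to the remaining terms. In the last example this gives the MDP for $3/20<b<2/5$, so the threshold $3/20$ is sharp.
\end{rem}

\end{document}
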